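\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title{Controllability scores of generic time-varying networks:\\ uniqueness for all durations below a snapshot threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
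\maketitle

\begin{abstract}
The volumetric and average energy controllability scores are centrality measures defined by convex optimization problems, and they are meaningful only if the optimal solutions are unique.
For a linear time-varying network made of $m$ analytic snapshots, Umezu and Sato proved uniqueness outside a null set of snapshot durations.
In this paper, we show that for generic weights, self-loop weights included, this exceptional set has dimension at most $m-\kappa$.
Here $\kappa\geq2$ is read off from the graphs, and it equals $n(n-1)/2+2$ for strongly connected snapshots on $n\geq2$ nodes.
In particular, the scores of a generic network are unique for all durations if $m<\kappa$.
The bound holds for almost all constant weights, and it holds almost surely after an arbitrarily small random analytic perturbation of any continuous time-varying weights.
When the snapshots share one graph and $m\geq\kappa$, the bound is attained on an open set of time-varying weights.
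It is also attained on an open set of constant weights if, in addition, the graph is complete or $m$ is large.
\end{abstract}

\section{Introduction}

\subsection{Background}

A basic task in the study of a large dynamical network is to find the nodes through which it is best controlled.
Structural controllability gives a qualitative answer~\cite{Liu2011}, and controllability Gramians give answers that also account for the input energy~\cite{Summers2016}.
The controllability score of Sato and Terasaki~\cite{SatoTerasaki2024} is of the second kind.
One distributes a unit input budget over the nodes so as to optimize a function of the Gramian, and the share of a node is its score.
Two natural objectives lead to the volumetric controllability score (VCS) and the average energy controllability score (AECS).

This definition ranks the nodes only if the optimal distribution is unique.
For linear time-invariant (LTI) systems, uniqueness holds at every horizon when the system is stable, but it can fail in general~\cite{SatoTerasaki2024}.
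Sato and Kawamura~\cite{SatoKawamura2025} proved it for every LTI system at almost every horizon, and the same conclusion holds for a weighted AECS~\cite{Sato2026}.
The possible exceptional horizons were later described through sums of eigenvalues of the system matrix~\cite[Appendix~F]{UmezuSato2026}.

Many networks, however, change over time~\cite{HolmeSaramaki2012}.
Umezu and Sato~\cite{UmezuSato2025} defined the scores for linear time-varying (LTV) systems that pass through $m$ snapshots with durations $\Delta t=(\Delta t_1,\ldots,\Delta t_m)$.
Their main theorem states that, if the weights are analytic in time within each snapshot, both scores are unique for almost all $\Delta t$.
To our knowledge, this is the strongest uniqueness result available for these systems.
In this paper, we ask how large the exceptional set of durations really is, and when it is empty.

\subsection{Challenge}

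\begin{itemize}
\item Switching times usually come with the system or the data, and an analyst cannot move them.
Natural choices, such as equal durations, form null sets, about which an almost-everywhere statement gives no information.

\item The spectral description of exceptional horizons uses a single system matrix.
It does not extend to snapshots that do not commute.

\item Nonuniqueness forces a matrix equation, which suggests an exceptional set of large codimension.
A standard transversality argument would require this equation to be regular at all of its solutions.
A sparse network with constant snapshots may have fewer parameters than equations, so such regularity can fail.
\end{itemize}

\subsection{Contribution}

Each snapshot has a prescribed directed graph containing all self-loops.
From these graphs we define a number $\kappa\geq2$ in \eqref{eq:kappa}.
If every snapshot is strongly connected, then $\kappa=\binom n2+2$.

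\begin{itemize}
\item For almost all constant weights, the exceptional set has dimension at most $m-\kappa$, and it is empty if $m<\kappa$ (Theorem~\ref{thm:temporal}).
For example, almost every network with $10$ nodes and at most $46$ strongly connected snapshots has unique scores for all durations.
The proof counts dimensions one snapshot at a time.
It uses a variant of Krener's accessibility argument~\cite{Krener1974} for the inner snapshots and Ax's transcendence theorem~\cite{Ax1971} for the first and the last.
The case $m=1$ follows from the spectral argument of~\cite{UmezuSato2026}, and our contribution concerns $m\geq2$.

\item For arbitrary continuous time-varying weights, the same bound holds almost surely after an arbitrarily small random analytic perturbation (Theorem~\ref{thm:gradual}).
This part adapts the idea of universal inputs, due to Sussmann~\cite{Sussmann1979} and Sontag~\cite{Sontag1992}.

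\item If all snapshots have the same graph, then $\kappa$ cannot be increased (Theorem~\ref{thm:sharp}).
For every $m\geq\kappa$, an open set of time-varying weights has an exceptional set of dimension at least $m-\kappa$.
The same is true of constant weights if the graph is complete or $m$ is large.
Thus, in contrast to the LTI case, nonuniqueness can survive every small perturbation of the weights.
\end{itemize}

Unlike the theorem of~\cite{UmezuSato2025}, our upper bounds exclude a null set of weights.
Section~\ref{subsec:difference} shows that some weights must be excluded.

\subsection{Outline}

Section~\ref{sec:preliminaries} fixes the model and recalls the scores.
Section~\ref{sec:uniqueness} proves the two upper bounds, and Section~\ref{sec:sharp} proves their optimality.
Section~\ref{sec:conclusion} concludes.
Two lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:preliminaries}

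\subsection{Notation}

There are $n\geq2$ nodes.
We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, and $E_{ij}=e_ie_j^\top$.
The standard simplex in $\RR^n$ is $\Delta$.
The space $\Sym$ of real symmetric $n\times n$ matrices carries the inner product $\langle X,Y\rangle=\tr(XY)$.
For a set $R$ of nodes, $\Sym(R)$ is the subspace of matrices that vanish outside $R\times R$.
We put $L_AX=AX+XA^\top$, and $D$ always means $\diag(d)$.
The symbol $\dim$ denotes Hausdorff dimension, and a negative upper bound on it means that the set is empty.

Analytic means real analytic.
For an analytic map $\xi$ on a connected analytic manifold, $\rk(\xi)$ is the maximal rank of its differential.
This rank is attained on a dense open set, so it does not change when the manifold is shrunk to a connected open subset.
We put
\[
\rk(\xi\mid\eta)=\rk(\xi,\eta)-\rk(\eta).
\]
Where both maxima are attained, this is the rank of $\xi$ on a level set of $\eta$.

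\subsection{Dynamical systems}

Let $G_1,\ldots,G_m$ be directed graphs on $\{1,\ldots,n\}$, each containing all self-loops.
The weight matrices of $G_k$ form the space
\[
\cA_k=\operatorname{span}\{E_{ij}\mid j\to i\text{ is an edge of }G_k\}.
\]
Weights may have either sign.
The $k$-th snapshot is a continuous function $A_k\colon[0,\infty)\to\cA_k$.
A snapshot given only on a compact interval is extended by its final value.
For durations $\Delta t\in[0,\infty)^m\setminus\{0\}$, put $t_0=0$ and $t_k=\Delta t_1+\cdots+\Delta t_k$.
As in~\cite{UmezuSato2025}, we consider
\[
\dot x(t)=A(t)x(t),\qquad A(t)=A_k(t-t_{k-1})\quad(t_{k-1}\leq t<t_k),
\]
with state transition matrix $\Phi(t,\tau)$.
The system is a \emph{temporal network} if every $A_k$ is constant.

\subsection{Controllability Gramian and controllability scores}

For $d\in\RR^n$, define
\begin{equation}\label{eq:gramian}
W(d;\Delta t)=\int_0^{t_m}\Phi(t_m,\tau)D\,\Phi(t_m,\tau)^\top\rd\tau .
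\end{equation}
For $p\in\Delta$, the matrix $W(p;\Delta t)$ is the controllability Gramian for the input matrix $\diag(\sqrt{p_1},\ldots,\sqrt{p_n})$.
Let $X(t)$ solve
\begin{equation}\label{eq:lyapunov}
\dot X=L_{A(t)}X+D,\qquad X(0)=O,
\end{equation}
and write $X_k=X(t_k)$.
Then $W(d;\Delta t)=X_m$, and for positive durations
\begin{equation}\label{eq:derivative}
\frac{\partial W}{\partial\Delta t_k}=\Phi(t_m,t_k)\bigl(L_{A_k(\Delta t_k)}X_k+D\bigr)\Phi(t_m,t_k)^\top .
\end{equation}

The VCS and the AECS are the optimal solutions of the following two problems, respectively.

\begin{problem}\label{prob:vcs}
Minimize $-\log\det W(p;\Delta t)$ subject to $p\in\Delta$ and $W(p;\Delta t)\succ O$.
\end{problem}

\begin{problem}\label{prob:aecs}
Minimize $\tr\bigl(W(p;\Delta t)^{-1}\bigr)$ subject to $p\in\Delta$ and $W(p;\Delta t)\succ O$.
\end{problem}

When extended by $+\infty$ outside the positive definite cone, both objectives are continuous functions from $\Sym$ to $(-\infty,+\infty]$.
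Since $\Delta$ is compact and $\one/n$ is feasible, optimal solutions exist.
The \emph{exceptional set} $\cE$ consists of those $\Delta t$ for which at least one of the two problems has several optimal solutions.
The known result is as follows.

\begin{proposition}[{\cite[Theorem~3]{UmezuSato2025}}]\label{prop:known}
If each $A_k$ is analytic on $(0,s_k)$, then $\cE\cap\prod_k[0,s_k]$ is nowhere dense and has Lebesgue measure zero.
\end{proposition}

\section{Uniqueness of controllability scores}
\label{sec:uniqueness}

\subsection{Formulation and definition}

Call a node \emph{cyclic} if it lies on a directed cycle of length at least two in the aggregated graph $G_1\cup\cdots\cup G_m$.
Let $R_k(j)$ be the set of nodes reachable from $j$ in $G_k$, including $j$.
We define
\begin{equation}\label{eq:kappa}
\nu=\min\bigl\{|R_k(j)|\;\big|\;1\leq k\leq m,\ j\text{ cyclic}\bigr\},\qquad
\kappa=\frac{\nu(\nu-1)}2+2,
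\end{equation}
with $\kappa=\infty$ if no node is cyclic.
Deleting a snapshot lowers $m$ and does not lower $\kappa$.
Hence, in proving $\dim\cE\leq m-\kappa$, it is enough to treat positive durations and then apply the result to each subsequence of snapshots.

Call a set $S$ of nodes \emph{admissible} if $|S|\geq2$ and $S$ contains a cyclic node.
For such $S$, the set
\[
\cD_S=\{d\in\RR^n\mid\operatorname{supp}d=S,\ \one^\top d=0,\ \|d\|=1\}
\]
is an analytic manifold of dimension $|S|-2$.
The first lemma refines the linear independence criterion of~\cite{SatoTerasaki2024,SatoKawamura2025}.

\begin{lemma}\label{lem:kernel}
If $\Delta t\in\cE$, then $W(d;\Delta t)=O$ for some admissible $S$ and some $d\in\cD_S$.
\end{lemma}

\begin{proof}
Both objectives are strictly convex functions of the positive definite matrix $W$.
Two optimal solutions of the same problem therefore have the same Gramian.
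Let $d$ be their normalized difference, and let $S$ be its support.
Then $W(d;\Delta t)=O$, $\one^\top d=0$, and $|S|\geq2$.

Suppose that $S$ has no cyclic node.
Then some $j\in S$ is not reachable in the aggregated graph from any other node of $S$.
Thus $\Phi(t_m,\tau)_{ji}=0$ for $i\in S\setminus\{j\}$, and
\[
W(d;\Delta t)_{jj}=d_j\int_0^{t_m}\Phi(t_m,\tau)_{jj}^2\,\rd\tau\neq0 .
\]
This is a contradiction.
\end{proof}

In particular, $\cE$ is empty for all weights if $\kappa=\infty$.
We assume $\kappa<\infty$ from now on.
For admissible $S$, put
\[
\cV_k(S)=\sum_{j\in S}\Sym(R_k(j)),\qquad N_k=\dim\cV_k(S).
\]

\begin{lemma}\label{lem:space}
For $d\in\cD_S$, the space $\cV_k(S)$ is the smallest subspace of $\Sym$ that contains $D$ and is invariant under $L_C$ for all $C\in\cA_k$.
Moreover,
\begin{equation}\label{eq:count}
N_k\geq|S|-2+\kappa .
\end{equation}
\end{lemma}

\begin{proof}
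No edge of $G_k$ leaves $R_k(j)$, so each $\Sym(R_k(j))$ is invariant.
Conversely, put $F_{il}=E_{il}+E_{li}$.
For $j\in S$, we have $L_{E_{jj}}D=d_jF_{jj}$ with $d_j\neq0$.
For an edge $i\to i'$, the matrix $L_{E_{i'i}}F_{il}$ is a positive multiple of $F_{i'l}$.
Following paths in each of the two indices, we obtain all $F_{il}$ with $i,l\in R_k(j)$.

Finally, $\cV_k(S)$ contains $E_{jj}$ for every $j\in S$.
A cyclic node of $S$ contributes at least $\binom\nu2$ matrices $F_{il}$ with $i<l$.
This gives \eqref{eq:count}.
\end{proof}

\subsection{Difference from the existing work}
\label{subsec:difference}

The proof of Proposition~\ref{prop:known} uses only the diagonal entries of the equation $W(d;\Delta t)=O$, and it places $\cE$ in the zero set of one determinant.
We use the off-diagonal entries as well.
By \eqref{eq:count}, the number of available equations exceeds the number $|S|-2$ of unknowns in $d$ by at least $\kappa$.
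Our task is to show that this count is valid for generic weights.

It is not valid for all weights.
Let $n=2$ and $A_k=E_{21}-E_{12}$ for every $k$; compare the LTI example in~\cite{SatoTerasaki2024}.
If $t_m=\pi$, then $W(p;\Delta t)=(\pi/2)I$ for all $p\in\Delta$.
Thus $\cE$ contains a piece of a hyperplane, although $\kappa=3$.

\subsection{Uniqueness for temporal networks}

Fix an admissible set $S$.
The first of our two tools states that a freely varying snapshot adds two dimensions to a family of states of \eqref{eq:lyapunov}, unless dimension $N_k$ is reached.
The classical argument of Krener~\cite{Krener1974} gives one dimension.

\begin{lemma}\label{lem:growth}
Fix $d\in\cD_S$ and a connected analytic submanifold $\cX\subset\Sym$ of dimension $h$.
For $(A,t,X)\in\cA_k\times\RR\times\cX$, let $\Gamma(A,t,X)$ be the image of $X$ under the time-$t$ flow of the vector field $f_A(X)=L_AX+D$.
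Then $\rk(\Gamma)\geq\min\{N_k,h+2\}$.
\end{lemma}

\begin{proof}
We begin with an observation.
Suppose that $f_A$ is tangent to a nonempty submanifold $\mathcal M$ for all $A$ in a nonempty open subset of $\cA_k$.
By taking linear combinations, the fields $X\mapsto L_CX$ with $C\in\cA_k$ and the constant field $D$ are tangent to $\mathcal M$.
The Lie bracket of a constant field $V$ with $X\mapsto L_CX$ is the constant field $L_CV$.
By Lemma~\ref{lem:space}, all constant fields in $\cV_k(S)$ are tangent to $\mathcal M$.
Hence $\dim\mathcal M\geq N_k$.

Now suppose that $\rk(\Gamma)<\min\{N_k,h+2\}$.
Since $h\leq\rk(\Gamma)<N_k$, the observation gives $A^0$ and $X^0\in\cX$ such that $f_{A^0}(X^0)$ is not tangent to $\cX$.
Then $\Gamma$ has constant rank $h+1$ near $(A^0,0,X^0)$.
It therefore maps a neighborhood of this point onto a submanifold $\mathcal M$ of dimension $h+1$.

The map $(A,t,X)\mapsto(A,\Gamma(A,t,X))\in\cA_k\times\mathcal M$ is a local diffeomorphism at $(A^0,0,X^0)$.
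Thus every $(A,Y)\in\cA_k\times\mathcal M$ near $(A^0,X^0)$ satisfies $Y=\Gamma(A,t,X)$ for some $(t,X)$ near $(0,X^0)$.
It follows that $f_A(Y)=\partial_t\Gamma(A,t,X)$ is tangent to $\mathcal M$.
The observation now gives $\rk(\Gamma)=h+1\geq N_k$, a contradiction.
\end{proof}

The second tool is a stronger estimate for a snapshot that starts from $X=O$.
It compensates for the freedom in $d$.
Let $\mu_k=\dim\cA_k+1$ be the number of parameters of the $k$-th snapshot, including its duration.

\begin{lemma}\label{lem:end}
Let $Z$ be a connected analytic manifold, and let $(A,T,d)\colon Z\to\cA_k\times(0,\infty)\times\cD_S$ be analytic with $\rk(A)=\dim\cA_k$.
Put
\[
K=\int_0^T\re^{tA}D\,\re^{tA^\top}\rd t,\qquad
\delta=\rk(d),\qquad\varepsilon=\mu_k-\rk(A,T\mid d),\qquad h=\rk(K\mid d).
\]
If $\varepsilon+h<N_k$, then $2\varepsilon+h\geq\delta+3$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:end}.
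\end{proof}

These lemmas lead to our main theorem.

\begin{theorem}\label{thm:temporal}
For Lebesgue-almost every $(A_1,\ldots,A_m)\in\cA_1\times\cdots\times\cA_m$, the temporal network with these snapshots satisfies
\[
\dim\cE\leq m-\kappa .
\]
In particular, if $m<\kappa$, its VCS and AECS are unique for every $\Delta t\in[0,\infty)^m\setminus\{0\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to one manifold.}
Fix an admissible $S$.
The equation $W(d;\Delta t)=O$ defines an analytic subset of $\prod_k\cA_k\times(0,\infty)^m\times\cD_S$.
Such a set is a countable union of connected analytic submanifolds $Z$~\cite{BierstoneMilman1988}.
By Sard's theorem, almost every $(A_1,\ldots,A_m)$ is a regular value of all the projections $Z\to\prod_k\cA_k$.
The fiber of $Z$ over such a point is either empty or a manifold of dimension
\[
\gamma=\dim Z-\sum_k\dim\cA_k .
\]
By Lemma~\ref{lem:kernel}, it suffices to prove that $\gamma\leq m-\kappa$ whenever the projection of $Z$ is a submersion at some point.
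Fix such a $Z$, and note that $\gamma\geq0$.

No such $Z$ exists for $m=1$, by the spectral argument of~\cite{UmezuSato2026}.
Indeed, by adding a small multiple of $I$, we find in any nonempty open subset of $\cA_1$ a matrix $A$ whose eigenvalues satisfy $\operatorname{Re}(\lambda_a+\lambda_b)\neq0$ for all $a,b$.
The operator $\int_0^T\re^{tL_A}\rd t$ then has the nonzero eigenvalues $\int_0^T\re^{t(\lambda_a+\lambda_b)}\rd t$, so it does not annihilate $D$.
Thus $m\geq2$.

\emph{Step 2: a dimension count.}
Write $\theta_k=(A_k,\Delta t_k)$ and $\delta=\rk(d)$, so that $\delta\leq|S|-2$.
Shrink $Z$ so that every tuple formed from $d$, the $\theta_k$, and the $X_k$ has constant rank.
Let $Z_0$ be a connected component of a level set of $d$, and denote ranks on $Z_0$ by $\rho$.
Thus $\rho(\xi)=\rk(\xi\mid d)$ for each of these tuples $\xi$.
The codimension of $Z_0$ in the space of all $(\theta_1,\ldots,\theta_m)$ is
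\begin{equation}\label{eq:c}
c=\sum_k\mu_k-\dim Z_0=m+\delta-\gamma .
\end{equation}
If $c\geq N_k$ for some $k$, then \eqref{eq:count} and \eqref{eq:c} give $\gamma\leq m-\kappa$, as desired.
We therefore assume that $c<N_k$ for every $k$ and derive a contradiction.

Define the nonnegative integers
\[
h_k=\rho(X_k),\qquad\varepsilon_k=\mu_k-\rho(\theta_k),\qquad
\alpha_k=\rho(\theta_k)-\rho(\theta_k\mid X_{k-1}),\qquad
\beta_k=\rho(\theta_k)-\rho(\theta_k\mid X_k).
\]
Since $X_0=X_m=O$ on $Z_0$, we have $h_0=h_m=\alpha_1=\beta_m=0$.
Flows are invertible, so on $Z_0$ the pairs $(\theta_k,X_{k-1})$ and $(\theta_k,X_k)$ are analytic functions of each other.
They have the same rank, which gives
\begin{equation}\label{eq:balance}
\beta_k-\alpha_k=h_k-h_{k-1}.
\end{equation}
In particular, $\sum_k\alpha_k=\sum_k\beta_k$.
Moreover, $X_{k-1}$ is a function of $\theta_1,\ldots,\theta_{k-1}$ on $Z_0$, so
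\[
\dim Z_0=\sum_k\rho(\theta_k\mid\theta_1,\ldots,\theta_{k-1})\leq\sum_k\rho(\theta_k\mid X_{k-1}).
\]
Consequently,
\begin{equation}\label{eq:budget}
c\geq\sum_k(\varepsilon_k+\alpha_k)=\sum_k(\varepsilon_k+\beta_k).
\end{equation}
By \eqref{eq:balance} and \eqref{eq:budget}, we also have $h_k\leq\beta_1+\cdots+\beta_k\leq c$ for every $k$.

\emph{Step 3: the inner snapshots.}
We claim that
\begin{equation}\label{eq:inner}
2\varepsilon_k+\alpha_k+\beta_k\geq2 .
\end{equation}
This is clear unless $\varepsilon_k=0$ and one of $\alpha_k,\beta_k$ vanishes.

Suppose that $\varepsilon_k=\alpha_k=0$.
Locally on $Z_0$, the image of $X_{k-1}$ is a connected analytic submanifold $\cX$ of dimension $h_{k-1}$.
The map $(\theta_k,X_{k-1})$ has rank $\mu_k+h_{k-1}$, so it is a submersion into $\cA_k\times\RR\times\cX$.
Since $X_k=\Gamma(A_k,\Delta t_k,X_{k-1})$, we obtain $h_k=\rk(\Gamma)$.
As $h_k\leq c<N_k$, Lemma~\ref{lem:growth} gives $h_k\geq h_{k-1}+2$.
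Thus $\beta_k\geq2$ by \eqref{eq:balance}.

If $\varepsilon_k=\beta_k=0$, the same argument applied to $X_{k-1}=\Gamma(A_k,-\Delta t_k,X_k)$ gives $\alpha_k\geq2$.
This proves \eqref{eq:inner}.

\emph{Step 4: the first and last snapshots.}
By \eqref{eq:balance}, $\beta_1=h_1$ and $\alpha_m=h_{m-1}$.
Hence \eqref{eq:budget} gives $\varepsilon_1+h_1\leq c<N_1$ and $\varepsilon_m+h_{m-1}\leq c<N_m$.
On $Z$ we have
\[
X_1=\int_0^{\Delta t_1}\re^{tA_1}D\,\re^{tA_1^\top}\rd t,\qquad
X_{m-1}=-\int_0^{\Delta t_m}\re^{-tA_m}D\,\re^{-tA_m^\top}\rd t .
\]
Lemma~\ref{lem:end} applies to $(A_1,\Delta t_1,d)$ and to $(-A_m,\Delta t_m,d)$.
It shows that the left-hand side of \eqref{eq:inner} is at least $\delta+3$ for $k=1$ and for $k=m$.
Adding the two bounds in \eqref{eq:budget}, we get
\[
2c\geq2(m-2)+2(\delta+3).
\]
Thus $c\geq m+\delta+1$, and \eqref{eq:c} gives $\gamma\leq-1$.
This is the required contradiction.
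\end{proof}

The scores are continuous in $\Delta t$ wherever they are unique~\cite[Theorem~4]{UmezuSato2025}.
For $m<\kappa$ and almost all weights, they are therefore continuous on all of $[0,\infty)^m\setminus\{0\}$.
For arbitrary $m$, Theorem~\ref{thm:temporal} leaves the analyst free to choose the time window.

\begin{corollary}
Assume that $\kappa\geq3$, which holds, for example, if all $G_k$ are equal.
For almost all constant weights, and then for almost all $\Delta t$, both scores are unique for the restriction of the system to every interval $[t',t'']$ with $0\leq t'<t''\leq t_m$.
\end{corollary}

\begin{proof}
Such a restriction consists of $m'$ consecutive snapshots, of which only the first and the last are shortened.
For almost all weights, the exceptional set of each such subsequence has dimension at most $m'-3$.
It is empty if $m'\leq2$.
Otherwise, its projection onto the $m'-2$ inner durations is a null set.
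\end{proof}

\subsection{Uniqueness under gradual changes}

We now let the weights vary within a snapshot.
Given continuous functions $\overline A_k\colon[0,\infty)\to\cA_k$ and a number $\zeta>0$, put
\begin{equation}\label{eq:random}
A_k(t)=\overline A_k(t)+\sum_{\ell=0}^\infty\frac{t^\ell}{\ell!}B_{k\ell},\qquad B_{k\ell}\in\cA_k .
\end{equation}
The entries of the $B_{k\ell}$ that correspond to edges are independent and uniformly distributed on $[-\zeta,\zeta]$.
They range over a compact metrizable product space $\Omega$.
The perturbation is analytic, with entries bounded by $\zeta\re^t$.
In particular, it preserves the class of systems in Proposition~\ref{prop:known}.
Let $\Phi_k$ be the state transition matrix of $A_k$.

\begin{lemma}\label{lem:span}
With probability one, the following holds for every $k$, every admissible $S$, every $d\in\cD_S$, and every $T>0$.
The matrices $\Phi_k(T,\tau)D\,\Phi_k(T,\tau)^\top$ with $0\leq\tau\leq T$ span $\cV_k(S)$.
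\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:span}.
\end{proof}

\begin{theorem}\label{thm:gradual}
For all continuous $\overline A_1,\ldots,\overline A_m$ and every $\zeta>0$, the system \eqref{eq:random} satisfies $\dim\cE\leq m-\kappa$ with probability one.
\end{theorem}

\begin{proof}
Fix an admissible $S$ and consider positive durations.
Adding $u(t)I$ to $A_1(t)$ multiplies $\Phi(t_m,\tau)$ by $\exp\int_\tau^{t_1}u$ for $\tau\leq t_1$.
The derivative of $W(d;\Delta t)$ with respect to $B_{1\ell}$ in the direction $I$ is therefore
\[
2\int_0^{t_1}\frac{t_1^{\ell+1}-\tau^{\ell+1}}{(\ell+1)!}\,\Phi(t_m,\tau)D\,\Phi(t_m,\tau)^\top\rd\tau .
\]
The scalar factors span the polynomials that vanish at $t_1$, and these are dense in $L^2(0,t_1)$.
By Lemma~\ref{lem:span}, almost surely these derivatives span a space of dimension $N_1$ at every $(\Delta t,d)$.

For $r\geq0$, put $b=(B_{10},\ldots,B_{1r})$.
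Let $Z_r\subset\Omega\times(0,\infty)^m\times\cD_S$ be the set of zeros of $W$ at which $\partial W/\partial b$ has rank at least $N_1$.
For almost every $\omega\in\Omega$, each zero over $\omega$ belongs to some $Z_r$.
By Lemma~\ref{lem:kernel}, it remains to show that the fiber of $Z_r$ over $\omega$ almost surely has dimension at most $m-\kappa$.

This event is measurable.
Indeed, $Z_r$ is $\sigma$-compact, and the Hausdorff contents of the fibers of a compact set are upper semicontinuous in $\omega$.
By Fubini's theorem, we may fix all coefficients other than $b$.
Then $W$ is a $C^1$ function of $(b,\Delta t,d)$.
By the implicit function theorem, the corresponding slice of $Z_r$ is covered by countably many $C^1$ manifolds of dimension $(r+1)\dim\cA_1+\gamma$, where
\[
\gamma=m+|S|-2-N_1\leq m-\kappa .
\]
If $\gamma<0$, their projections to the $b$-space are null sets.
If $\gamma\geq0$, the coarea formula~\cite{Federer1969} shows that their fibers over almost every $b$ have $\sigma$-finite $\gamma$-dimensional Hausdorff measure.
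The claim follows in both cases.
\end{proof}

\section{Optimality of the bound}
\label{sec:sharp}

In this section, all snapshots have the same graph $G$, which has a cyclic node.
We write $\cA$ for its space of weights.
After relabeling, nodes $1$ and $2$ lie on a common cycle, and the set $R$ of nodes reachable from them has $\nu$ elements.
Put
\[
H=\{d\in\RR^n\mid\operatorname{supp}d\subset R,\ \one^\top d=0\}.
\]

A \emph{family} is a $C^1$ map $s\mapsto W(\cdot\,;s)$ from an open subset of $\RR^m$ to the linear maps $\RR^n\to\Sym$, such that $W(H;s)\subset\Sym(R)$.
The Gramians of any system on $G$ form a family, and Problems~\ref{prob:vcs} and~\ref{prob:aecs} make sense for every family.
A pair $(s,d)$ with $d\in H\setminus\{0\}$ and $W(d;s)=O$ is a \emph{regular zero} if the following conditions hold.
\begin{itemize}
\item[(Z1)] The kernel of $W(\cdot\,;s)$ in $H$ is $\RR d$.
\item[(Z2)] The space $W(H;s)$ and the matrices $\partial_{s_k}W(d;s)$ together span $\Sym(R)$.
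\item[(Z3)] Both problems are feasible at $s$, and each of their optimal solutions is positive on $\{i\mid d_i\geq0\}$ or on $\{i\mid d_i\leq0\}$.
\end{itemize}

\begin{lemma}\label{lem:persist}
Let $(s^0,d^0)$ be a regular zero of a family.
\begin{itemize}
\item[(i)] Every family that is sufficiently $C^1$-close to it near $s^0$ has a zero near $(s^0,d^0)$, and all such zeros are regular.
\item[(ii)] Both problems have several optimal solutions for all $s$ in some $C^1$ submanifold of dimension $m-\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H'$ be a complement of $\RR d^0$ in $H$, so that $\dim H'=\nu-2$.
By (Z2), the map $(s,x)\mapsto W(d^0+x;s)$ from $\RR^m\times H'$ to $\Sym(R)$ is a submersion at its zero $(s^0,0)$.
Hence every $C^1$-close map has a zero nearby.

At a zero, (Z1) and (Z2) are lower bounds on ranks, so they persist.
Feasibility also persists.
Since the extended objectives are continuous and $\Delta$ is compact, every optimal solution for nearby data is close to an optimal solution for the original data.
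For $d$ near $d^0$, we have $\{i\mid d_i\geq0\}\subset\{i\mid d^0_i\geq0\}$, and likewise for the opposite sign.
Thus (Z3) persists, which proves (i).

The zeros $(s,x)$ near $(s^0,0)$ form a manifold of dimension
\[
m+\nu-2-\binom{\nu+1}2=m-\kappa .
\]
By (Z1), its projection to $s$ is an immersion.
At any of these zeros, let $d=d^0+x$ and let $p$ be optimal for either problem.
By (Z3), one of $p\pm\tau d$ lies in $\Delta$ for small $\tau>0$.
It has the same Gramian as $p$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $G_1=\cdots=G_m=G$ and $m\geq\kappa$.
There exist polynomial snapshots $A_1,\ldots,A_m$ and a bounded interval $[0,T]$ with the following property.
For all continuous $\cA$-valued snapshots that are uniformly close enough to them on $[0,T]$, both the VCS and the AECS are nonunique on a $C^1$ submanifold of positive durations of dimension $m-\kappa$.

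Moreover, $A_1,\ldots,A_m$ can be chosen constant if $m$ is sufficiently large in terms of $G$, or if $G$ is complete.
\end{theorem}

\begin{proof}
By \eqref{eq:derivative}, uniformly close snapshots give $C^1$-close families.
By Lemma~\ref{lem:persist}, it suffices to construct in each case one system that has a regular zero with positive durations.

\emph{Step 1: a model family.}
Let $\mathcal H$ be the group of finite products of matrices $\re^B$ with $B\in\cA$.
It contains $I+\tau E_{ij}$ for every edge $j\to i$ with $i\neq j$ and every $\tau\in\RR$.
For distinct $i,l,j$, the group commutator of $I+\tau E_{il}$ and $I+E_{lj}$ is $I+\tau E_{ij}$.
Hence $\mathcal H$ contains $I+\tau E_{ij}$ whenever $i\neq j$ is reachable from $j$.
In particular, it contains
\[
J=(I+E_{21})(I-E_{12})(I+E_{21}),
\]
the rotation by $\pi/2$ in the first two coordinates.

Let $d^0=e_1-e_2$ and $D^0=\diag(d^0)$, so that $JD^0J^\top=-D^0$.
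The span of $\{gD^0g^\top\mid g\in\mathcal H\}$ is invariant under every $L_B$ with $B\in\cA$.
By Lemma~\ref{lem:space}, it equals $\Sym(R)$.

For $g_1,\ldots,g_{m-1}\in\mathcal H$, $g_m=I$, and $s^0=(\eta,\ldots,\eta,1)$, consider the family
\begin{equation}\label{eq:model}
W(d;s)=\sum_{k=1}^mg_k\bigl(s_kD+s_k^0JDJ^\top\bigr)g_k^\top .
\end{equation}
It vanishes at $(s^0,d^0)$.
For $\eta=0$,
\[
W(d;s^0)=\diag(d_1+d_2,\,d_1+d_2,\,2d_3,\ldots,2d_n).
\]
This gives (Z1).
It also gives (Z3), because $p$ is feasible exactly when $p_1+p_2>0$ and $p_i>0$ for $i\geq3$.

The space $W(H;s^0)$ does not contain $D^0$, so $W(H;s^0)+\RR D^0$ has codimension $\kappa-1\leq m-1$ in $\Sym(R)$.
Since $\partial_{s_k}W(d^0;s^0)=g_kD^0g_k^\top$, we can choose $g_1,\ldots,g_{m-1}$ so that (Z2) holds.
By Lemma~\ref{lem:persist}(i), the zero is still regular for small $\eta>0$.
Fix such an $\eta$.

\emph{Step 2: realization.}
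Call an interval of length $\sigma$ on which $A(t)=B/\sigma$ a \emph{pulse}.
Its transition matrix is $\re^B$.
Call an interval on which $A(t)=O$ a \emph{rest}.
Let the $k$-th snapshot consist of the following parts, in this order:
\begin{itemize}
\item pulses with product $J^{-1}g_k^{-1}g_{k-1}$, omitted if $k=1$;
\item a rest of length $s_k^0$;
\item pulses with product $J$;
\item a rest of variable length $s_k$.
\end{itemize}
Its duration is $s_k$ plus a constant.
The transition matrices from its two rests to the final time are $g_kJ$ and $g_k$.
The rests therefore contribute exactly \eqref{eq:model} to the integral \eqref{eq:gramian}.
The pulses contribute a term of order $\sigma$ that does not depend on $s$.
For small $\sigma$, this piecewise constant system thus has a regular zero with all $s_k>0$.

Now approximate each snapshot by $\cA$-valued polynomials.
We take the approximation in $L^1$ on a large bounded interval, and uniformly near the relevant duration, where the snapshot vanishes.
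By \eqref{eq:derivative}, the families converge in $C^1$ near the zero.
This proves the first assertion.

Alternatively, carry out the construction with $\kappa$ snapshots, and regard every pulse and every rest as a constant snapshot of its own.
Additional duration parameters do not affect (Z1) or (Z3), and they preserve (Z2).
By subdividing one snapshot, we obtain a temporal network with a regular zero for every sufficiently large $m$.

\emph{Step 3: the complete graph.}
Here $\nu=n$ and $m-2\geq\binom n2$.
Let $r=2\lfloor n/2\rfloor$, and now put $d_i^0=(-1)^{i-1}$ for $i\leq r$.
Define $\Pi e_i=e_{i+1}$ for $i<r$ and $\Pi e_r=-e_1$.
If $n$ is odd, also put $d_n^0=0$ and $\Pi e_n=e_n$.
Then $\Pi$ is orthogonal and $\Pi D^0\Pi^\top=-D^0$.
Since $r$ is even, $\Pi$ has no negative eigenvalue.
The principal logarithm is therefore real and continuous near $\Pi$, and $\log\Pi$ is skew-symmetric.

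Take $A_1=(\lambda/2)E_{11}$ with $\lambda>0$ and duration $s_1$.
For $2\leq k\leq m-1$, take $A_k=B_k/\sigma$ with duration $\sigma s_k$.
Finally, take $A_m=O$ with duration $s_m$.
As $\sigma\to0$, the Gramians converge locally in $C^1$ to the family
\[
W(d;s)=P\diag\bigl(w(s_1)d_1,\,s_1d_2,\ldots,s_1d_n\bigr)P^\top+s_mD,
\]
where $P=\re^{s_{m-1}B_{m-1}}\cdots\re^{s_2B_2}$ and $w(t)=(\re^{\lambda t}-1)/\lambda$.
It suffices to find a regular zero of this family with all $s_k>0$.

For small $\lambda$ and $\eta$, let $s^0=(1,1,\eta,\ldots,\eta,1)$ and
\[
g=\Pi\diag\bigl(w(1)^{-1/2},1,\ldots,1\bigr),\qquad
B_2=\log\bigl(\re^{-\eta B_3}\cdots\re^{-\eta B_{m-1}}g\bigr).
\]
Then $P=g$ at $s^0$, so
\[
W(d;s^0)=\Pi D\Pi^\top+D .
\]
The kernel of this map is $\RR d^0$, which gives (Z1).
For $p\in\Delta$, the matrix $W(p;s^0)$ has trace $2$.
Among positive definite matrices of trace $2$, both objectives are minimized only at $(2/n)I=W(\one/n;s^0)$.
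Every optimal solution thus has the form $\one/n+\tau d^0$, which gives (Z3).

We check (Z2) at $\eta=0$; it then holds for small $\eta>0$ by continuity.
The space $W(H;s^0)$ consists of the diagonal matrices orthogonal to $I$ and $D^0$.
At $(s^0,d^0)$, we have $\partial_{s_m}W=D^0$, while $\partial_{s_1}W$ is diagonal with trace $w'(1)/w(1)-1>0$.
Together these span all diagonal matrices.

For $2\leq k\leq m-1$, we have $\partial_{s_k}W=-L_{B_k}D^0$.
As $\lambda\to0$, the matrix $L_{B_2}D^0$ tends to the commutator $[\log\Pi,D^0]$.
This commutator has zero diagonal, and it is nonzero because $\Pi$ does not commute with $D^0$.
Fix $\lambda$ so small that the off-diagonal part of $L_{B_2}D^0$ is nonzero.
Since $d^0$ has at most one zero entry, the off-diagonal part of $L_BD^0$ can be prescribed by the choice of $B$.
As $m-2\geq\binom n2$, we can choose $B_3,\ldots,B_{m-1}$ so that (Z2) holds.
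\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

\subsection{Summary}

For generic weights, including those of the self-loops, the durations at which a controllability score is nonunique form a set of codimension at least $\kappa$.
For temporal networks on the complete graph, the resulting threshold is exact.
Almost every such network has unique scores for all durations if and only if $m\leq\binom n2+1$.
For time-varying weights on any fixed graph, $m<\kappa$ is likewise the exact condition under which every system acquires this property almost surely after the perturbation \eqref{eq:random}.

\subsection{Sparse and changing topologies: open questions}

For constant weights on a graph that is not complete, we have shown that the bound is attained when $m$ is large.
We do not know whether it is always attained at $m=\kappa$.
When the graphs $G_k$ differ, \eqref{eq:kappa} uses only paths within single snapshots, and we do not claim that it is optimal.
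Time-respecting paths through several snapshots may give a larger codimension.

\appendices

\section{Proof of Lemma~\ref{lem:end}}
\label{app:end}

We use the following form of Ax's theorem.
Transcendence degrees are taken over $\CC$, and ranks of Jacobian matrices are taken over the field of fractions of analytic germs.

\begin{proposition}[{\cite[Theorem~3]{Ax1971}}]\label{prop:ax}
Let $y=(y_1,\ldots,y_r)$ be germs of complex-valued analytic functions at a point of an analytic manifold.
If they are linearly independent over $\mathbb Q$ modulo constants, then
\[
\trdeg\CC(y,\re^{y_1},\ldots,\re^{y_r})\geq r+\operatorname{rank}\partial y .
\]
\end{proposition}

If a germ is algebraic over some other germs, its differential lies in the span of theirs.
Adjoining a germ that raises the Jacobian rank therefore raises the transcendence degree.
Hence, for any further tuple $v$ of germs,
\begin{equation}\label{eq:ax}
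\trdeg\CC(v,y,\re^{y_1},\ldots,\re^{y_r})\geq r+\operatorname{rank}\partial(v,y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:end}]
Consider the following conditions on a matrix $A$ in the complexification of $\cA_k$.
\begin{itemize}
\item[(G1)] Its eigenvalues $\lambda_1,\ldots,\lambda_n$ are distinct and nonzero.
\item[(G2)] Let $u_a$ be left eigenvectors, so that $u_a^\top A=\lambda_au_a^\top$, and let $u_a\circ u_a$ be their entrywise squares. Any $n$ of the vectors $\one,u_1\circ u_1,\ldots,u_n\circ u_n$ are linearly independent.
\item[(G3)] The Jacobian of the $n$ nonleading coefficients of the characteristic polynomial with respect to the diagonal entries of $A$ is nonsingular.
\end{itemize}
All three hold near $\diag(1,\ldots,n)$.
The set where they fail is constructible by Chevalley's theorem, and it misses an open set.
It therefore lies in the zero set of a nonzero polynomial.
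Thus (G1)--(G3) hold on a dense open subset of $\cA_k$.

Since $\rk(A)=\dim\cA_k$, we may shrink $Z$ so that (G1)--(G3) hold throughout and all ranks under consideration are constant.
We may also assume that the $\lambda_a$ and $u_a$ are analytic functions of $A$, with one entry of each $u_a$ equal to $1$.
Finally, we replace $Z$ by its local image under $(A,T,d)$, which changes none of the ranks.
Each level set $F$ of $(K,d)$ is then a submanifold of $\cA_k\times(0,\infty)$ with
\begin{equation}\label{eq:fiber}
\dim F=\mu_k-\varepsilon-h .
\end{equation}

\emph{Case 1: $\rk(T\mid A,d)=1$.}
Here $Z$ contains a segment along which only $T$ varies.
For the values of $A$ and $d$ on this segment, the derivative of $K$ with respect to $A$ is
\[
C\mapsto\tfrac12T^2L_CD+O(T^3)\qquad(T\to0).
\]
The range of $C\mapsto L_CD$ contains $E_{jj}$ for every $j\in S$.
If $N_k>|S|$, then $G_k$ has an edge $j\to i$ with $j\in S$ and $i\neq j$, and the range also contains $E_{ij}+E_{ji}$.
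So the derivative has rank at least $\min\{N_k,|S|+1\}$ for small $T>0$.
By analyticity in $T$, the same bound holds at some point of the segment.

The level set $F$ through that point is tangent to the kernel of $\partial K/\partial(A,T)$.
Thus \eqref{eq:fiber} gives $\varepsilon+h\geq\min\{N_k,|S|+1\}$.
Since $\varepsilon+h<N_k$, we conclude that
\[
2\varepsilon+h\geq\varepsilon+h\geq|S|+1\geq\delta+3 .
\]

\emph{Case 2: $\rk(T\mid A,d)=0$.}
Here $\rk(A,T,d)=\mu_k-1+\rk(d\mid A)$, so
\[
\varepsilon=1+\delta-\rk(d\mid A).
\]
Let $Q$ be the set of indices $a$ for which $u_a^\top Du_a=(u_a\circ u_a)^\top d$ does not vanish identically on $Z$, and let $q=|Q|$.
Shrink $Z$ so that these $q$ functions vanish nowhere.

For fixed $A$, the nonzero vector $d$ is annihilated by $\one$ and by the $n-q$ vectors $u_a\circ u_a$ with $a\notin Q$.
By (G2), we have $q\geq2$, and $d$ lies in a fixed real subspace of dimension at most $q-1$.
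Since $\|d\|=1$, it follows that $\rk(d\mid A)\leq q-2$.
Therefore
\begin{equation}\label{eq:first}
\varepsilon\geq\delta-q+3 .
\end{equation}

We next show that
\begin{equation}\label{eq:second}
\varepsilon+h\geq q .
\end{equation}
Regard all functions as germs at a point of a level set $F$, so that $K$ and $D$ are constant.
Put $y_a=2\lambda_aT$ for $a=1,\ldots,n$.
Multiplying the definition of $K$ by $u_a^\top$ and $u_a$ gives
\[
\re^{y_a}=1+2\lambda_a\,\frac{u_a^\top Ku_a}{u_a^\top Du_a}\qquad(a\in Q).
\]
By (G1), $\lambda_a$ and the entries of $u_a$ are algebraic over the field $\CC(A)$ generated by the entries of $A$.
Thus $y_a$ and $\re^{y_a}$ are algebraic over $\CC(A,T)$ for $a\in Q$.

Choose a maximal subfamily of $(y_a)_{a\in Q}$ that is linearly independent over $\mathbb Q$ modulo constants, and let $r$ be its size.
Since $(A,T)$ embeds $F$, inequality \eqref{eq:ax} with $v=(A,T)$ gives
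\[
\trdeg\CC(A,T)\geq r+\dim F .
\]

For an upper bound, let $A'$ be the tuple of the $\mu_k-1-n$ off-diagonal weights.
By (G3) and the Jacobian criterion, the diagonal entries of $A$ are algebraic over $\CC(A',\lambda_1,\ldots,\lambda_n)$.
Hence every element of $\CC(A,T)$ is algebraic over $\CC(A',T,y_1,\ldots,y_n)$.
Among the $y_a$ with $a\in Q$, all but $r$ are rational linear combinations of the chosen ones plus constants.
It follows that
\[
\trdeg\CC(A,T)\leq(\mu_k-1-n)+1+(n-q+r)=\mu_k-q+r .
\]
The two bounds give $\dim F\leq\mu_k-q$, which is \eqref{eq:second} by \eqref{eq:fiber}.
Adding \eqref{eq:first} and \eqref{eq:second} yields $2\varepsilon+h\geq\delta+3$.
\end{proof}

\section{Proof of Lemma~\ref{lem:span}}
\label{app:span}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
The matrices in question lie in $\cV_k(S)$ by Lemma~\ref{lem:space}.
Let $Y_T\in\Sym$ be orthogonal to all of them, and put $Y(t)=\Phi_k(T,t)^\top Y_T\Phi_k(T,t)$.
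Then
\begin{equation}\label{eq:adjoint}
\dot Y=-A_k(t)^\top Y-YA_k(t),
\end{equation}
and $D$ belongs to the subspace
\[
\mathcal U=\{V\in\Sym\mid\langle Y(t),V\rangle=0\text{ for all }t\in[0,T]\}.
\]
If $\mathcal U$ is invariant under all $L_C$ with $C\in\cA_k$, then Lemma~\ref{lem:space} shows that $Y_T$ is orthogonal to $\cV_k(S)$, as required.

Otherwise, there are an edge $j\to i$ of $G_k$ and a nondegenerate compact interval $U$ with rational endpoints for which the following event occurs.
Some solution $Y$ of \eqref{eq:adjoint} and some $V\in\Sym$ satisfy
\begin{equation}\label{eq:event}
\langle Y(t),V\rangle=0,\qquad\langle Y(t),L_{E_{ij}}V\rangle\neq0\qquad(t\in U).
\end{equation}
These events do not involve $S$, $d$, or $T$, and there are countably many of them.
Each is the projection to $\Omega$ of a $\sigma$-compact set, so it is measurable.
It suffices to show that each has probability zero.

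Write $A_k(t)=a(t)E_{ij}+A^\circ(t)$, where $a(t)$ is the $(i,j)$ entry, and condition on $A^\circ$.
Differentiating the first relation in \eqref{eq:event} gives
\begin{equation}\label{eq:feedback}
a(t)=-\frac{\langle Y(t),L_{A^\circ(t)}V\rangle}{\langle Y(t),L_{E_{ij}}V\rangle}\qquad(t\in U).
\end{equation}
Substitute this into \eqref{eq:adjoint} and add the equation $\dot V=O$.
We obtain a differential equation for $(Y,V)$ on an open subset of $\RR^M$, where $M=n(n+1)$.
Its right-hand side is determined by $A^\circ$, continuous in $t$, and locally Lipschitz in $(Y,V)$.

Fix $\tau_0<\cdots<\tau_M$ in $U$.
On the event \eqref{eq:event}, formula \eqref{eq:feedback} expresses $(a(\tau_0),\ldots,a(\tau_M))$ as a locally Lipschitz function of $(Y(\tau_0),V)\in\RR^M$.
This vector therefore lies in a null subset of $\RR^{M+1}$ determined by $A^\circ$.

On the other hand, the vector is independent of $A^\circ$ and has a density.
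Indeed, once the higher coefficients in \eqref{eq:random} are fixed, it is an invertible affine function of the $(i,j)$ entries of $B_{k0},\ldots,B_{kM}$, by the Vandermonde determinant.
Hence the event has probability zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Liu2011}
Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol.~473, pp.~167--173, 2011.

\bibitem{Summers2016}
T.~H. Summers, F.~L. Cortesi, and J.~Lygeros, ``On submodularity and controllability in complex dynamical networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~3, pp.~91--101, 2016.

\bibitem{SatoTerasaki2024}
K.~Sato and S.~Terasaki, ``Controllability scores for selecting control nodes of large-scale network systems,'' \emph{IEEE Trans. Autom. Control}, 2024; arXiv:2205.03032.

\bibitem{SatoKawamura2025}
K.~Sato and R.~Kawamura, ``Uniqueness analysis of controllability scores and their application to brain networks,'' arXiv:2408.03023.

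\bibitem{Sato2026}
K.~Sato, ``Task-dependent weighted average energy controllability score for network intervention,'' arXiv:2603.25114, 2026.

\bibitem{UmezuSato2026}
K.~Umezu and K.~Sato, ``Infinite-horizon controllability scores for linear time-invariant systems,'' arXiv:2601.10260, 2026.

\bibitem{HolmeSaramaki2012}
P.~Holme and J.~Saram\"aki, ``Temporal networks,'' \emph{Phys. Rep.}, vol.~519, pp.~97--125, 2012.

\bibitem{UmezuSato2025}
K.~Umezu and K.~Sato, ``Controllability scores of linear time-varying network systems,'' arXiv:2501.13345, 2025.

\bibitem{Krener1974}
A.~J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol.~12, pp.~43--52, 1974.

\bibitem{Ax1971}
J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.

\bibitem{Sussmann1979}
H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Syst. Theory}, vol.~12, pp.~371--393, 1979.

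\bibitem{Sontag1992}
E.~D. Sontag, ``Universal nonsingular controls,'' \emph{Syst. Control Lett.}, vol.~19, pp.~221--224, 1992.

\bibitem{BierstoneMilman1988}
E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, pp.~5--42, 1988.

\bibitem{Federer1969}
H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\end{thebibliography}

\end{document}
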